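\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\est}{\widehat{\theta}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf\Large Why Stretching Works:\\ A Short Proof of the Bias Bounds for Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings of players, teams and AI systems are often computed by maximum likelihood under the Bradley-Terry-Luce (BTL) model. For $d$ items with $k$ comparisons per pair, Wang, Shah and Ravi proved that the maximum-likelihood estimator (MLE) over the true parameter box has bias $\Omega(1/\sqrt{dk})$, and that enlarging the box lowers the bias to $O(\log(dk)/(dk))$. We give a short, self-contained proof of both bounds. The upper bound comes from squaring the optimality condition of the constrained problem, and uses only the mean and variance of each item's number of wins. The lower bound comes from a change of measure and H\"older's inequality. The argument also yields more: the logarithm disappears, both bounds hold for all $d\ge2$ and $k\ge1$, and the lower bound covers every rate-optimal estimator that stays in the true box.
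\end{abstract}

\section{Introduction}

Sports leagues, bot tournaments and peer grading all turn the outcomes of head-to-head comparisons into numerical ratings. A participant can reasonably ask that the ratings be close to the truth, and also that they not be too low or too high on average. Wang, Shah and Ravi~\cite{wang} discovered that the usual box-constrained MLE does needlessly badly on the second count, and that it is repaired by optimizing over a slightly larger box.

The repair is simple, but its analysis is long. The proof in~\cite{wang} passes through three auxiliary estimators and sixteen numbered auxiliary statements. In this paper we prove the same theorem directly, with two lemmas of a few lines each and no auxiliary estimator.

\subsection{Model and estimators}

Let $f(x)=1/(1+e^{-x})$. There are $d\ge2$ items with unknown qualities $\theta^*\in\R^d$, and each pair meets $k\ge1$ times. Under the BTL model~\cite{bradley,luce}, the outcomes are independent, and $i$ wins a meeting with $j$ with probability $f(\theta^*_i-\theta^*_j)$. Call a vector \emph{centered} if its entries sum to zero, and for $A>0$ put
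\[
\Theta_A=\{\theta\in\R^d : \theta\text{ is centered and }\|\theta\|_\infty\le A\}.
\]
We assume that $\theta^*\in\Theta_B$ for a constant $B>0$. If $W_{ij}$ counts the wins of $i$ over $j$, then the recorded sequence of outcomes has probability $e^{-\ell(\theta)}$ under the parameter $\theta$, where
\[
\ell(\theta)=-\sum_{i\ne j}W_{ij}\log f(\theta_i-\theta_j).
\]
For $A\ge B$, define
\[
\est^{(A)}=\argmin_{\theta\in\Theta_A}\ell(\theta).
\]
This is the \emph{standard MLE} when $A=B$, and the \emph{stretched-MLE} of~\cite{wang} when $A>B$.

\subsection{Metrics}

As in~\cite{wang}, an estimator $\est$ is judged by its worst-case mean squared error (its \emph{accuracy}) and by its worst-case \emph{bias} on a single item:
\[
\alpha(\est)=\sup_{\theta^*\in\Theta_B}\E\|\est-\theta^*\|_2^2,
\qquad
\beta(\est)=\sup_{\theta^*\in\Theta_B}\|\E\est-\theta^*\|_\infty .
\]
The minimax rate for $\alpha$ is $1/k$~\cite{hajek,shah}. This fact explains the term ``rate-optimal'' but is not used in our proofs.

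\subsection{Contribution I: The lower bound by a change of measure}

The lower bound in~\cite{wang} starts from a binomial computation for two items. It is transferred to $d$ items through two oracle estimators, which are compared with the MLE by repeating the upper-bound analysis conditionally on the number of wins of one item. We show that only two properties of the MLE matter: it is accurate, and it stays in the box.

\begin{theorem}[Bias inside the box; Informal]
Every estimator with values in $[-B,B]^d$ and mean squared error $O(1/k)$ has bias $\Omega(1/\sqrt{dk})$. The standard MLE is such an estimator.
\end{theorem}

\subsection{Contribution II: The upper bound from second moments}

The upper bound in~\cite{wang} is obtained through the unconstrained MLE. One shows that with high probability this estimator exists, is uniformly close to $\theta^*$, and equals the stretched-MLE. One then corrects for having conditioned on these events. We keep the constraint and bound its Lagrange multipliers by an inequality valid for every outcome. Concentration inequalities, connectivity of random graphs and conditioning are then unnecessary.

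\begin{theorem}[Bias after stretching; Informal]
For every constant $A>B$, the stretched-MLE has bias $O(1/(dk))$.
\end{theorem}

Table~\ref{tab} compares the two sets of guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}\hline
 & Wang, Shah and Ravi~\cite{wang} & This paper\\\hline
Bias $\Omega(1/\sqrt{dk})$ is shown for & the standard MLE & all rate-optimal estimators in the box\\
Bias of the stretched-MLE & $O(\log(dk)/(dk))$ & $O(1/(dk))$\\
Range of validity & $d\ge d_0$, $k\ge k_0$ & $d\ge2$, $k\ge1$\\\hline
\end{tabular}
\caption{Theorem 2.1 of~\cite{wang} and the version proved here.}\label{tab}
\end{table}

\subsection{Related work}

The closest work is~\cite{wang}, to which the estimator and the bias theorem are due. We know of no other proof of that theorem. The last step of our upper bound is taken from there (Lemma A.7): linearize the likelihood equations, take expectations, and compare the largest and smallest entries of the bias. Our Lemma~\ref{lem:l2} is the usual strong-convexity argument, as in~\cite{hajek,shah}.

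Entrywise analysis of the BTL likelihood for growing $d$ goes back to Simons and Yao~\cite{simons}. Later work treats sparse random designs by leave-one-out arguments~\cite{chenfan,chengao,gao}, and general designs by electrical networks~\cite{han}. Li and Xu~\cite{li} isolate a second-order bias term in a model with covariates. These are high-probability results for unconstrained or regularized estimators. We borrow from this literature the idea of separating the diagonal term of one likelihood equation from an average over the other items. What we add is the treatment of the constraints: the centering multiplier is a median of the gradient, and the box multipliers are controlled by the cross term of a square.

The conflict between unbiasedness and a restricted range is classical; see Hoeffding~\cite{hoeffding} and Somekh-Baruch, Leshem and Saligrama~\cite{somekh}. Our lower bound is a quantitative form of it. Comparing two parameters through a moment of their likelihood ratio is the method behind the constrained risk inequality of Brown and Low~\cite{brown} and the $\chi^2$ bias-variance bound of Derumigny and Schmidt-Hieber~\cite{derumigny}. We use a three-factor version, which exploits the fact that the error has a fixed sign at the boundary.

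\section{Main results}

Both theorems below hold for all $d\ge2$, $k\ge1$ and $B>0$. Given $A\ge B$, we write $\gamma=f'(2A)\in(0,\frac14]$.

\subsection{Bias}

\begin{theorem}\label{thm:bias}
\begin{enumerate}[(a)]
\item Let $K>0$, and let $\est$ be any estimator with values in $[-B,B]^d$ such that $\alpha(\est)\le K/k$. Then
\[
\beta(\est)\ge\frac{c}{\sqrt{dk}},
\qquad\text{where } c=\min\Big\{\frac B2,\ \frac{B^2e^{-2B^2}}{4\sqrt{3K}}\Big\}.
\]
In particular, $\beta(\est^{(B)})\ge c/\sqrt{dk}$ with $c>0$ depending only on $B$.

\item For every finite $A>B$,
\[
\beta(\est^{(A)})\le\Big(\frac1{\gamma^5}+\frac1{\gamma^4(A-B)}\Big)\frac1{dk}.
\]
\end{enumerate}
\end{theorem}

Since $\log d+\log k\ge\log2$, this contains both parts of Theorem 2.1 of~\cite{wang}. The proof is in Appendix~\ref{app:bias}.

\subsubsection{Intuition for Theorem~\ref{thm:bias}}

A scalar problem shows the mechanism of part (b). Suppose that we observe $\theta^*+\xi$, where $|\theta^*|\le B$ and $\E\xi=0$, and clip the observation to $[-A,A]$. Let $\delta$ be the resulting error and $\nu$ the signed amount clipped off, so that $\delta+\nu=\xi$. Whenever $\nu\ne0$, the error has the sign of $\nu$ and magnitude at least $A-B$. Squaring therefore gives
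\[
\delta^2+2(A-B)|\nu|\le\xi^2 .
\]
The bias is $-\E\nu$, so it is at most a constant times the \emph{variance} of the noise. Each coordinate of the stretched-MLE satisfies an inequality of the same form, namely~\eqref{eq:key}, with noise of variance $O(1/(dk))$.

For part (a), take an item of quality $B$. An estimator in the box falls short of $B$ by some $Z\ge0$, and $\E Z$ is at most the bias. Now lower the quality by $t\asymp1/\sqrt{dk}$. If the bias were much smaller than $t$, the mean of $Z$ would rise from $o(t)$ to about $t$. The two distributions of the data are too close for this to happen, unless $Z$ occasionally takes values much larger than $t$. Accuracy limits the contribution of such values.

\subsection{Accuracy}

To apply Theorem~\ref{thm:bias}(a) to the standard MLE we need its accuracy. The following bound is known~\cite{hajek,shah,wang}. Appendix~\ref{app:acc} derives it from Lemma~\ref{lem:l2}.

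\begin{theorem}\label{thm:acc}
For every finite $A\ge B$, we have $\alpha(\est^{(A)})\le 1/(4\gamma^2k)$.
\end{theorem}

\section{Conclusions and discussions}

An accurate estimator must leave the true box in order to have bias $o(1/\sqrt{dk})$, and it need not go far. By Theorem~\ref{thm:bias}(b), the margin $A-B$ may even tend to zero, provided that $(A-B)\sqrt{dk}\to\infty$. With no margin, inequality~\eqref{eq:moments} below gives $\beta(\est^{(B)})\le\gamma^{-2}/\sqrt{dk}$, so the bias of the standard MLE is of order exactly $1/\sqrt{dk}$.

We have not tried to optimize the dependence on $A$ and $B$. Our upper bound also uses that every pair of items is compared, and it does not settle the question in~\cite{wang} about sparse designs.

{\small
\begin{thebibliography}{99}
\bibitem{bradley} R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.
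\bibitem{brown} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.
\bibitem{chengao} P. Chen, C. Gao and A. Y. Zhang. Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. \emph{Ann. Statist.}, 50, 2022.
\bibitem{chenfan} Y. Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Ann. Statist.}, 47, 2019.
\bibitem{derumigny} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. arXiv:2006.00278.
\bibitem{gao} C. Gao, Y. Shen and A. Y. Zhang. Uncertainty quantification in the Bradley-Terry-Luce model. arXiv:2110.03874.
\bibitem{hajek} B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. In \emph{Advances in Neural Information Processing Systems}, 2014.
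\bibitem{han} R. Han, Y. Luo and Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.
\bibitem{hoeffding} W. Hoeffding. Range preserving unbiased estimators in the multinomial case. \emph{J. Amer. Statist. Assoc.}, 79, 1984.
\bibitem{li} Y. Li and H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.
\bibitem{luce} R. D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
\bibitem{nocedal} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}, 2nd edition. Springer, 2006.
\bibitem{shah} N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{simons} G. Simons and Y.-C. Yao. Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons. \emph{Ann. Statist.}, 27:1041--1060, 1999.
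\bibitem{somekh} A. Somekh-Baruch, A. Leshem and V. Saligrama. On the non-existence of unbiased estimators in constrained estimation problems. arXiv:1609.07415.
\bibitem{wang} J. Wang, N. B. Shah and R. Ravi. Stretching the effectiveness of MLE from accuracy to bias for pairwise comparisons. arXiv:1906.04066, 2019.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

After fixing notation, we prove part (b) and then part (a). The two lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Notation and preliminaries}

Fix $A\ge B$ and $\theta^*\in\Theta_B$.

\paragraph{(i) Derivatives of the likelihood.}
The function $f'=f(1-f)$ is even, takes values in $(0,\frac14]$, and is at least $\gamma$ on $[-2A,2A]$. Also $|f''|=f'\,|1-2f|\le\frac14$. Since $W_{ij}+W_{ji}=k$, the gradient of $\ell$ and the scaled Hessian $H(\theta)=\nabla^2\ell(\theta)/(dk)$ are given by
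\[
\partial_i\ell(\theta)=\sum_{j\ne i}\big(kf(\theta_i-\theta_j)-W_{ij}\big),
\qquad
(H(\theta)x)_i=\frac1d\sum_{j=1}^d f'(\theta_i-\theta_j)(x_i-x_j).
\]
Thus $H(\theta)$ is not random, and $x^\top H(\theta)x=\frac1d\sum_{i<j}f'(\theta_i-\theta_j)(x_i-x_j)^2$. We have $\frac1d\sum_{i<j}(x_i-x_j)^2\le\|x\|_2^2$, with equality for centered $x$. Hence
\begin{equation}\label{eq:hess}
0\preceq H(\theta)\preceq\tfrac14 I\quad(\theta\in\R^d),
\qquad
x^\top H(\theta)x\ge\gamma\|x\|_2^2\quad(\theta\in\Theta_A,\ x\text{ centered}).
\end{equation}
In particular, $\ell$ is strictly convex on the compact convex set $\Theta_A$, so $\est^{(A)}$ exists and is unique.

\paragraph{(ii) Error and noise.}
Define
\[
\delta=\est^{(A)}-\theta^*,\qquad
g=\frac{\nabla\ell(\est^{(A)})}{dk},\qquad
\xi=-\frac{\nabla\ell(\theta^*)}{dk},\qquad
\rho=\frac{\|\xi\|_2}{\gamma\sqrt d}.
\]
The vector $\delta$ is centered. The variable $dk\,\xi_i$ is a sum of $(d-1)k$ independent Bernoulli variables minus its mean, so
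\begin{equation}\label{eq:noise}
\E\xi_i=0,\qquad \E\xi_i^2\le\frac1{4dk},\qquad \E\rho^2\le\frac1{4\gamma^2dk}.
\end{equation}
Let $L=\int_0^1H(\theta^*+s\delta)\,\mathrm ds$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:secant}
g=L\delta-\xi,\qquad (L\delta)_i=\frac1d\sum_{j=1}^d w_{ij}(\delta_i-\delta_j),
\end{equation}
where $w_{ij}=\int_0^1f'\big(\theta^*_i-\theta^*_j+s(\delta_i-\delta_j)\big)\,\mathrm ds\in[\gamma,\frac14]$.

\begin{lemma}\label{lem:l2}
For every outcome, $\|\delta\|_2\le\rho\sqrt d$ and $\|g\|_2\le\frac12\rho\sqrt d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:bias}(b)}

Steps 1 and 2 are valid for all $A\ge B$. Only Step 3 needs $A>B$.

\paragraph{Step 1: Show that the centering multiplier is a median of the gradient.}
A minimizer of a smooth function under linear constraints satisfies the Karush-Kuhn-Tucker conditions~\cite[Chapter 12]{nocedal}. Here they state that there are $\lambda\in\R$ and $\nu\in\R^d$ with
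\begin{equation}\label{eq:kkt}
g_i=\lambda-\nu_i,\qquad
\nu_i>0\ \Rightarrow\ \est^{(A)}_i=A,\qquad
\nu_i<0\ \Rightarrow\ \est^{(A)}_i=-A .
\end{equation}
Fix one such pair $(\lambda,\nu)$ for each of the finitely many outcomes.

A centered vector in $[-A,A]^d$ has at most $d/2$ entries equal to $A$. Hence $g_i\ge\lambda$ for at least $d/2$ indices, and symmetrically $g_i\le\lambda$ for at least $d/2$ indices. Whatever the sign of $\lambda$, it follows that $\frac d2\lambda^2\le\|g\|_2^2$. Lemma~\ref{lem:l2} now gives $|\lambda|\le\rho/\sqrt2$.

\paragraph{Step 2: Square the optimality condition.}
Put $a_i=\frac1d\sum_jw_{ij}\ge\gamma$. By~\eqref{eq:secant} and~\eqref{eq:kkt},
\[
a_i\delta_i+\nu_i=\xi_i+\lambda+\frac1d\sum_{j=1}^d w_{ij}\delta_j .
\]
By Cauchy-Schwarz and Lemma~\ref{lem:l2}, the last term has magnitude at most $\rho/4$. Since $\frac1{\sqrt2}+\frac14<1$, the right side has magnitude at most $|\xi_i|+\rho$. On the left side, \eqref{eq:kkt} and $|\theta^*_i|\le B$ imply $\nu_i\delta_i\ge(A-B)|\nu_i|$. Squaring and dropping $\nu_i^2$ yields
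\begin{equation}\label{eq:key}
\gamma^2\delta_i^2+2\gamma(A-B)|\nu_i|\le(|\xi_i|+\rho)^2\le 2\xi_i^2+2\rho^2 .
\end{equation}
Taking expectations and using~\eqref{eq:noise} and $\gamma\le1$, we obtain for every $i$
\begin{equation}\label{eq:moments}
\E\delta_i^2\le\frac1{\gamma^4dk},
\qquad
(A-B)\,\E|\nu_i|\le\frac1{2\gamma^3dk}.
\end{equation}

\paragraph{Step 3: Linearize and take expectations.}
Let $H^*=H(\theta^*)$ and $r=(H^*-L)\delta$. From $|f''|\le\frac14$ we get $|f'(\theta^*_i-\theta^*_j)-w_{ij}|\le\frac18|\delta_i-\delta_j|$. Therefore, by~\eqref{eq:moments},
\begin{equation}\label{eq:rem}
\E|r_i|\le\frac1{8d}\sum_{j=1}^d\E(\delta_i-\delta_j)^2\le\frac1{2\gamma^4dk}.
\end{equation}
Equations~\eqref{eq:secant} and~\eqref{eq:kkt} give $(H^*\delta)_i=\xi_i+\lambda-\nu_i+r_i$. As $\E\xi_i=0$, the bias vector $b=\E\delta$ satisfies
\begin{equation}\label{eq:Hb}
(H^*b)_i=\E\lambda+\E[r_i-\nu_i].
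\end{equation}
Let $b_p$ be a largest and $b_q$ a smallest entry of $b$. Since $b$ is centered, $\|b\|_\infty\le b_p-b_q$. The weights $f'(\theta_i^*-\theta_j^*)$ of $H^*$ are at least $\gamma$, so
\[
\gamma\|b\|_\infty
\le\frac\gamma d\sum_{j=1}^d\big[(b_p-b_j)+(b_j-b_q)\big]
\le(H^*b)_p-(H^*b)_q
\le\frac1{\gamma^4dk}+\frac1{\gamma^3(A-B)dk}.
\]
The last inequality uses~\eqref{eq:Hb}, where $\E\lambda$ cancels, together with~\eqref{eq:moments} and~\eqref{eq:rem}. Dividing by $\gamma$ and taking the supremum over $\theta^*\in\Theta_B$ proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:bias}(a)}

Write $\beta=\beta(\est)$, and let $\E_\theta$ denote expectation under the parameter $\theta$. We need one estimate on likelihood ratios.

\begin{lemma}\label{lem:lr}
For all $\theta,v\in\R^d$, the likelihood ratio $R=e^{\ell(\theta)-\ell(\theta+v)}$ satisfies $\E_\theta R^4\le e^{2dk\|v\|_2^2}$.
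\end{lemma}

\paragraph{Step 1: Choose two nearby parameters.}
Let $\theta\in\Theta_B$ have $\lfloor d/2\rfloor$ entries equal to $B$, as many equal to $-B$, and one zero entry if $d$ is odd. Since $\lfloor d/2\rfloor\ge d/3$ and $\E_\theta\|\est-\theta\|_2^2\le K/k$, there is an item $i$ with $\theta_i=B$ for which $Z=B-\est_i$ satisfies
\[
\E_\theta Z^2\le\frac{3K}{dk}.
\]
Pick $j$ with $\theta_j=-B$. Set $t=B/\sqrt{dk}$ and $v=t(e_j-e_i)$, where $e_i,e_j$ are standard basis vectors. Then $\theta+v\in\Theta_B$, and its $i$th entry is $B-t$. By the definition of $\beta$,
\[
\E_\theta Z\le\beta,\qquad \E_{\theta+v}Z\ge t-\beta .
\]
For these $\theta$ and $v$, Lemma~\ref{lem:lr} gives $\E_\theta R^4\le e^{4B^2}$.

\paragraph{Step 2: Change the measure.}
Because $\est$ stays in the box, $Z\ge0$. H\"older's inequality with exponents $2,4,4$, applied to $Z^{1/2}\cdot Z^{1/2}\cdot R$, gives
\[
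t-\beta\le\E_{\theta+v}Z=\E_\theta[ZR]
\le(\E_\theta Z)^{1/2}(\E_\theta Z^2)^{1/4}(\E_\theta R^4)^{1/4}
\le\beta^{1/2}\Big(\frac{3K}{dk}\Big)^{1/4}e^{B^2}.
\]
Either $\beta\ge t/2=B/(2\sqrt{dk})$, or the left side exceeds $t/2$. In the second case, squaring gives
\[
\beta\ge\frac{t^2e^{-2B^2}}4\sqrt{\frac{dk}{3K}}
=\frac{B^2e^{-2B^2}}{4\sqrt{3K}}\cdot\frac1{\sqrt{dk}} .
\]
This proves the general bound. The standard MLE takes values in $[-B,B]^d$, and by Theorem~\ref{thm:acc} with $A=B$ it satisfies the accuracy hypothesis with $K=1/(4f'(2B)^2)$. \qed

\subsection{Proofs of lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:l2}}

The segment from the minimizer $\est^{(A)}$ to $\theta^*$ lies in $\Theta_A$, so $g^\top\delta\le0$. By~\eqref{eq:hess} and~\eqref{eq:secant},
\[
\gamma\|\delta\|_2^2\le\delta^\top L\delta=(g+\xi)^\top\delta\le\|\xi\|_2\|\delta\|_2 .
\]
Hence $\|\delta\|_2\le\|\xi\|_2/\gamma=\rho\sqrt d$. The same two relations give $\|g\|_2\le\frac14\|\delta\|_2+\|\xi\|_2\le(\frac14+\gamma)\rho\sqrt d\le\frac12\rho\sqrt d$. \qed

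\subsubsection{Proof of Lemma~\ref{lem:lr}}

Let $\phi(s)=\ell(\theta+sv)-\ell(\theta)$. Then $\phi(0)=0$, and $0\le\phi''\le dk\|v\|_2^2/4$ by~\eqref{eq:hess}. Taylor's theorem and convexity give
\[
\phi(4)\le4\phi'(0)+2dk\|v\|_2^2\le4\phi(1)+2dk\|v\|_2^2 .
\]
Thus $R^4=e^{-4\phi(1)}\le e^{2dk\|v\|_2^2}\,e^{-\phi(4)}$. The last factor is the likelihood ratio of $\theta+4v$ to $\theta$, so it has mean one under $\theta$. \qed

\section{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

For every $\theta^*\in\Theta_B$, Lemma~\ref{lem:l2} and~\eqref{eq:noise} give $\E\|\delta\|_2^2\le d\,\E\rho^2\le1/(4\gamma^2k)$. \qed

\end{document}
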